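# The Rank of Support Matrix Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Support matrix machines, including the robust multicategory version of Qian et al. [17], use a nuclear norm penalty to obtain decision matrices of low rank. We ask what rank they actually return. For $N$ Gaussian observations of size $p\times q$ with $p\asymp q$, we determine the rank of the hard-margin solution, which is the global minimizer for all small regularization parameters. Even when the nuclear norm has arbitrarily large weight, the rank stops being one at $N\asymp p^{1/3}$. At that scale it converges to an explicit functional of the Airy$_1$ point process. Polynomially above that scale it grows as $N^{3/5}p^{-1/5}$, with an explicit constant. These results hold for any fixed number of classes while the class centers are undetectable. For two classes and $p\ll N\ll pq$, the classifier is consistent, but its rank obeys the same law with $N$ replaced by the number of support matrices. In between, the rank can fall back to one.

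**Keywords:** Airy process; Angle-based classifiers; Gaussian comparison; Rank; Spectral elastic net; Support matrix machine

## 1 Introduction

The Support Matrix Machine (SMM) of [11] classifies matrix-valued inputs by combining the hinge loss with the penalty $\frac12\|\mathbf M\|_F^2+\tau\|\mathbf M\|_*$. The Robust Multicategory SMM (RMSMM) of [17] extends it to $K$ classes and truncates the loss. Low rank is used in [17] to interpret the error bound and to choose the tuning range of $\tau$. Recent solvers also exploit it [23]. These works do not determine what the rank is.

Several neighboring results are available. For the pure nuclear norm, the Barvinok–Pataki bound [16] gives a solution of rank at most $\sqrt{2N}$. Rank consistency in fixed dimension is studied in [4], while [7, 24] bound the norm and risk of nuclear norm interpolators. Integral formulas for the rank distribution of Gaussian semidefinite programs appear in [1], and [12] gives replica predictions for solution spectra with order $p^2$ constraints. For the Max-Cut relaxation, which has $p$ diagonal constraints, the physics literature predicts rank of order $p^{2/5}$ from the behavior of a spectral edge [3, 9]. See [5, 15] for recent rigorous work on that relaxation. We are not aware of an earlier asymptotic formula or limit law for the rank of a nuclear norm classifier or noise interpolator with $1\ll N\ll pq$.

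**Our approach and contribution:** Take $p=q$, fixed low-rank class centers, and large $\tau$. We prove the following picture, whose last two rows are for $K=2$.

| Sample size | Rank of each decision matrix |
|---|---|
| $p^c\le N\ll p^{1/3}$ | $1$ |
| $N\asymp p^{1/3}$ | random, with an Airy limit law |
| $p^{1/3+c}\le N\ll p$ | $\sim 0.811\ldots\,N^{3/5}p^{-1/5}$ |
| a window with $N\asymp p$, strong rank-one signal | $1$ |
| $p\ll N\ll p^2$ | $\sim 0.811\ldots\,N_S^{3/5}p^{-1/5}$ |

Here $N_S$ is the number of support matrices, whose asymptotics we also find. The order of the power law is below the Barvinok–Pataki bound by the factor $(N/p^2)^{1/10}$.

As in [20, 21], we apply Gordon's inequality to both the primal and the dual problem. The idea of using both to count active coordinates appears in [13] for the Lasso. The difficulty here is that the rank can depend on singular value gaps of order $p^{-1/6}$, which Gaussian concentration does not resolve. We therefore condition on one linear combination of the data and control all rotations away from it by a maximal inequality. The primal and dual estimates then force near equality in the Cauchy–Schwarz inequality, and this identifies the singular values of the solution.

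**Paper organization:** Section 2 describes the model. Section 3 finds the rank for an interpolation problem. Section 4 states the results for classifiers, which are proved in the appendix. Section 5 concludes.

**Notation:** The vector $\sigma(\mathbf A)$ lists the singular values of $\mathbf A$ in decreasing order, and $\|\mathbf A\|_2$ is the spectral norm. The operator $\mathcal D_\tau$ replaces each $\sigma_i$ by $[\sigma_i-\tau]_+$. For a vector $\mathbf v$, $\|\mathbf v\|$ is the Euclidean norm and $\mathbf v_{[k]}$ consists of the first $k$ entries. We write $\zeta$ for a standard normal variable and $\Phi$ for its distribution function.

Limits are taken as $p\to\infty$ with $p\le q=O(p)$. The parameters $N,\tau,\lambda$ may depend on $p$. "W.h.p." means with probability tending to one, and limits of random quantities are in probability unless stated otherwise. The symbols $\lesssim$ and $\asymp$ hide constants independent of $p$.

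## 2 Methodology

### 2.1 Review of the Robust Multicategory SMM

Fix $K\ge2$, $\gamma\in[0,1)$ and $s\le0$. Let $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^{K-1}$ be the unit vertices of a centered regular simplex. Thus $\sum_k\mathbf w_k=0$, $\langle\mathbf w_k,\mathbf w_l\rangle=-1/(K-1)$ for $k\ne l$, and $\sum_k\mathbf w_k\mathbf w_k^\top=\frac K{K-1}\mathbf I$.

Given data $(\mathbf X_i,y_i)_{i\le N}$ and $\mathbf M=(\mathbf M_1,\dots,\mathbf M_{K-1})$, put $\mathbf f(\mathbf X)=(\langle\mathbf M_j,\mathbf X\rangle)_j$ and $u_{ik}=\langle\mathbf f(\mathbf X_i),\mathbf w_k\rangle$. The RMSMM minimizes

$$F(\mathbf M)=\frac1N\sum_i\Big[\gamma\min\{[K-1-u_{iy_i}]_+,(K-1)(1-s)\}+(1-\gamma)\sum_{k\ne y_i}\min\{[1+u_{ik}]_+,1-s\}\Big]+\lambda J(\mathbf M),\tag{1}$$

where $J(\mathbf M)=\sum_j(\frac12\|\mathbf M_j\|_F^2+\tau\|\mathbf M_j\|_*)$ and $\tau>0$. Taking $s=-\infty$ gives the convex, untruncated machine. The associated hard-margin solution is

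$$\widehat{\mathbf M}=\arg\min\{J(\mathbf M):u_{ik}\le-1\text{ for all }i\text{ and }k\ne y_i\}.\tag{2}$$

**Lemma 1.** *If (2) is feasible, then $\widehat{\mathbf M}$ is the unique global minimizer of (1) for all sufficiently small $\lambda>0$.*

*Proof.* Let $\Lambda_{ik}\ge0$ be multipliers for (2), and suppose $N\lambda\max\{J(\widehat{\mathbf M}),\max\Lambda_{ik}\}<1-\gamma$. Since $\sum_ku_{ik}=0$, the loss vanishes at $\widehat{\mathbf M}$. Take $\mathbf M\ne\widehat{\mathbf M}$. If $u_{ik}>0$ for some $k\neq y_i$, then $F(\mathbf M)\ge(1-\gamma)/N>F(\widehat{\mathbf M})$. Otherwise,
$$F(\mathbf M)\ge\lambda\Big[J(\mathbf M)+\sum\Lambda_{ik}(1+u_{ik})\Big]>\lambda J(\widehat{\mathbf M}),$$
because $\widehat{\mathbf M}$ uniquely minimizes the Lagrangian. □

### 2.2 The Data Model and the Noise Spectrum

We use the Gaussian version of the model in [17, Theorem 4]. The labels are fixed, each class has $N/K$ observations, and $\mathbf X_i=\mathbf C_{y_i}+\mathbf E_i$. The $\mathbf E_i$ are independent standard Gaussian $p\times q$ matrices. Problem (2) is then almost surely feasible for $N\le pq$. Write $\mathcal E(\mathbf M)=(\langle\mathbf E_i,\mathbf M\rangle)_i$, so that $\mathcal E^*\boldsymbol\alpha=\sum_i\alpha_i\mathbf E_i$. Define

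$$L=\sqrt p+\sqrt q,\qquad \ell=\tfrac12(p^{-1/2}+q^{-1/2})^{1/3},\qquad c_*=\Big(\frac52\Big)^{3/5}\Big(\frac2{3\pi}\Big)^{2/5}.\tag{3}$$

We need two published facts.

**Lemma 2.** *Let $\mathbf g=\sigma(\mathbf G)$ for a standard Gaussian $p\times q$ matrix $\mathbf G$.*

*(a) ([19], [18, Theorem 1.4]) For fixed $k$, $((g_i-L)/\ell)_{i\le k}$ converges in law to the top $k$ points of the Airy$_1$ process $\mathfrak a_1>\mathfrak a_2>\cdots$, the edge limit of the Gaussian orthogonal ensemble.*

*(b) ([6, Theorem 2.10]) Let $\bar g_i^2$ be the classical Marchenko–Pastur location of the $i$th eigenvalue of $\mathbf G\mathbf G^\top$. For fixed $\delta>0$, w.h.p. $|g_i-\bar g_i|\le p^\delta\ell\,i^{-1/3}$ for all $i\le p/2$.*

For a nonincreasing sequence $\mathbf g$ and $\nu\ge0$, put

$$S_k(\mathbf g)=\sum_{i\le k}(g_i-g_k),\qquad R(\nu)=1+\#\{k\ge2:S_k(\mathfrak a)<\nu\}.\tag{4}$$

The quantity $S_k$ is nondecreasing in $k$, and $S_k(\mathfrak a)\to\infty$ almost surely. For $k\ge2$, $S_k(\mathfrak a)$ has no atoms, because the correlation measures of the Airy$_1$ process have densities.

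Integrating the Marchenko–Pastur density gives $L-\bar g_i\asymp\ell i^{2/3}$ and $\bar g_i-\bar g_{i+1}\asymp\ell i^{-1/3}$ for $i\le p/2$. It also gives $L-\bar g_i\sim\ell(3\pi i/2)^{2/3}$ for $i=o(p)$. Hence, if $p^\delta\le k=o(p)$ for some fixed $\delta>0$, then

$$g_1-g_k\sim\ell(3\pi k/2)^{2/3},\qquad S_k(\mathbf g)\sim\ell(k/c_*)^{5/3}.\tag{5}$$

## 3 Primal-Dual Analysis

### 3.1 Optimality Conditions

In each problem below, the optimality conditions express a nonzero solution as $\widehat{\mathbf M}=\mathcal D_\tau(\sum_i\hat\alpha_i\mathbf Z_i)$, where the $\mathbf Z_i$ are the constraint matrices. We take the multiplier $\hat{\boldsymbol\alpha}$ of least norm and set

$$\boldsymbol\alpha=\frac{\hat{\boldsymbol\alpha}}{\|\hat{\boldsymbol\alpha}\|},\quad x=\frac\tau{\|\hat{\boldsymbol\alpha}\|},\quad\mathbf A=\sum_i\alpha_i\mathbf Z_i,\quad\mathbf d=\sigma(\mathbf A),\quad\mathbf m=\sigma(\widehat{\mathbf M}),\quad r=\operatorname{rank}\widehat{\mathbf M}.$$

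Then $d_i>x$ exactly when $i\le r$, and

$$[d_i-x]_+=xm_i/\tau,\qquad x\|\mathbf m\|_1\le\langle\mathbf d,\mathbf m\rangle=\langle\mathbf A,\widehat{\mathbf M}\rangle.\tag{6}$$

### 3.2 Three Lemmas

The first lemma is a form of Gordon's inequality [8].

**Lemma 3.** *Let $\boldsymbol\Gamma\in\mathbb R^{n'\times n}$, $\boldsymbol\xi\in\mathbb R^n$ and $\boldsymbol\xi'\in\mathbb R^{n'}$ be independent and standard Gaussian. For every $\sigma$-compact $\mathcal T\subset\mathbb R^n\times\mathbb R^{n'}$,*

$$\Pr\{\exists\mathbf u:(\mathbf u,\boldsymbol\Gamma\mathbf u)\in\mathcal T\}\le2\Pr\big\{\exists(\mathbf u,\mathbf v)\in\mathcal T:\big\|\mathbf v-\|\mathbf u\|\boldsymbol\xi'\big\|\le\langle\boldsymbol\xi,\mathbf u\rangle\big\}.$$

*Proof.* For compact index sets and continuous $\psi$, [21, Theorem II.1(i)] states that

$$\Pr\{\min_{\mathbf z}\max_{\mathbf y}(\mathbf y^\top\boldsymbol\Gamma\mathbf z+\psi)<c\}\le2\Pr\{\min_{\mathbf z}\max_{\mathbf y}(\|\mathbf z\|\langle\boldsymbol\xi',\mathbf y\rangle-\|\mathbf y\|\langle\boldsymbol\xi,\mathbf z\rangle+\psi)\le c\}.$$

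For compact $\mathcal T$, append Gaussian coordinates to $\boldsymbol\Gamma$ and $\boldsymbol\xi$. Apply this inequality with $\mathbf z=(\mathbf u,\delta\mathbf v)$, $\|\mathbf y\|\le1$ and $\psi=-\langle\mathbf y,\mathbf v\rangle$. Let $\delta\downarrow0$ and then $c\downarrow0$. Increasing unions give the general case. □

Thus an inequality holds w.h.p. for all pairs $(\mathbf u,\boldsymbol\Gamma\mathbf u)$ if it holds w.h.p. for all *auxiliary pairs*, meaning those satisfying the condition on the right. In every application below, the violating pairs form the intersection of an open set and a closed set, which is $\sigma$-compact.

The second lemma uses the rotation familiar from the Maurey–Pisier proof of Gaussian concentration.

**Lemma 4.** *Let $\mathbf G,\mathbf G'$ be independent standard Gaussian matrices, and put $\mathbf G_\phi=\mathbf G\cos\phi+\mathbf G'\sin\phi$. W.h.p., $\|\sigma(\mathbf G_\phi)-\sigma(\mathbf G)\|_\infty\le\phi\log p$ for all $\phi\ge0$.*

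*Proof.* The maps $(\mathbf G,\mathbf G')\mapsto(\mathbf G_\phi,\partial_\phi\mathbf G_\phi)$ form a measure-preserving flow. Let $Y=\max_i|\mathbf u_i^\top\mathbf G'\mathbf v_i|$, where $\mathbf u_i,\mathbf v_i$ are the singular vectors of $\mathbf G$, and let $Y_\phi$ be its value along the flow. Then $EY\le\sqrt{2\log 2p}$.

The singular values of $\mathbf G_\phi$ are Lipschitz in $\phi$. Almost surely they are simple and nonzero for almost every $\phi$, and there $|\partial_\phi\sigma_i(\mathbf G_\phi)|\le Y_\phi$. The maximal ergodic inequality [10] gives
$$\Pr\Big\{\sup_{\phi>0}\frac1\phi\int_0^\phi Y_\psi\,d\psi>\log p\Big\}\le\frac{EY}{\log p}\to0.\qquad\square$$

The third lemma is deterministic.

**Lemma 5.** *(a) Let $\beta,\delta\ge0$ and $\mathbf m\neq0$. If $\|\mathbf e\|\le\beta+\delta$ and $\langle\mathbf e,\mathbf m\rangle\ge(\beta-\delta)\|\mathbf m\|$, then $\big\|\mathbf e-\beta\mathbf m/\|\mathbf m\|\big\|^2\le4\beta\delta+\delta^2$.*

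*(b) Let $\mathbf g$ be nonincreasing. Suppose $\tilde g_i>x$ for $i\le r$ and $\tilde g_i\le x$ for $r<i\le2r$. Put $U=\sum_{i\le r}(\tilde g_i-x)$ and $\mathcal R=\|(\mathbf g-\tilde{\mathbf g})_{[2r]}\|$. For $0<\varepsilon<1$ and $j=\lceil\varepsilon r\rceil$,*

$$S_{r+1-j}(\mathbf g)\le U+2\mathcal R\sqrt{r/\varepsilon},\qquad S_{r+j}(\mathbf g)\ge U-2\mathcal R\sqrt{r/\varepsilon}.$$

*Proof.* For (a), expand the square. For (b), averaging over $r-j<i\le r$ gives $g_{r+1-j}\ge x-\mathcal R/\sqrt j$. Averaging over $r<i\le r+j$ gives $g_{r+j}\le x+\mathcal R/\sqrt j$. Now use $\sum_{i\le r}|g_i-\tilde g_i|\le\sqrt r\,\mathcal R$ and $S_{r+j}(\mathbf g)\ge\sum_{i\le r}(g_i-g_{r+j})$. □

### 3.3 The Rank of the Interpolator

For a deterministic $\mathbf t\in\mathbb R^N\setminus\{0\}$, consider

$$\min\{\tfrac12\|\mathbf M\|_F^2+\tau\|\mathbf M\|_*:\mathcal E(\mathbf M)=\mathbf t\}.\tag{7}$$

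Let $\mathbf G=\mathcal E^*\mathbf t/\|\mathbf t\|$ and $\mathbf g=\sigma(\mathbf G)$, and let $\phi$ be the angle between $\boldsymbol\alpha$ and $\mathbf t$. Put $V=N/L+\|\mathbf t\|/\tau$ and $\nu=V/\ell$. We assume that, for some fixed $c>0$,

$$p^c\max\{1,\nu^{3/5}\}\le\min\{N,p\}.\tag{8}$$

**Theorem 1.** *Under (8), the solution of (7) has the following properties.*

*(a) $x/L\to1$, and w.h.p. $\phi\lesssim p^{-c/4}$.*

*(b) If $\nu\to\nu_0\in[0,\infty)$, then w.h.p. $r=1+\#\{k\ge2:S_k(\mathbf g)<V\}$. In particular, $r$ converges in law to $R(\nu_0)$.*

*(c) If $\nu\to\infty$, then $r\to\infty$. If $\nu\ge p^c$, then $r\sim c_*\nu^{3/5}$.*

In words, lower a threshold through the singular values of $\mathbf G$ until their total excess over it equals $V$. The number of singular values passed gives the rank. The term $N/L$ in $V$ remains however large $\tau$ is.

*Proof.* **Step 1: two uniform estimates.** By (6), $\langle\mathbf d,\mathbf m\rangle=\|\mathbf t\|\cos\phi>0$, so $\phi<\pi/2$. We claim that w.h.p.

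$$\|(\mathbf d-\mathbf g)_{[k]}\|\le(\sqrt N+3\sqrt k\log p)\sin\phi\qquad\text{for all }k\le p,\tag{9}$$

$$\langle\mathbf g,\mathbf m\rangle\ge\|\mathbf t\|\cos\psi+(\sqrt N\|\mathbf m\|-3\|\mathbf m\|_1\log p)\sin\psi\qquad\text{for all }\psi\in[0,\pi/2].\tag{10}$$

The restriction of $\mathcal E^*$ to $\mathbf t^\perp$ is standard Gaussian and independent of $\mathbf G$. We apply Lemma 3 conditionally on $\mathbf G$ and then average. The auxiliary variables are a Gaussian matrix $\mathbf G'$ and a Gaussian vector $\mathbf h\in\mathbf t^\perp$. W.h.p. they satisfy Lemma 4 and $|\|\mathbf h\|-\sqrt N|\le\log p$.

For (9), write $\boldsymbol\alpha=\cos\phi\,\mathbf t/\|\mathbf t\|+\mathbf u$, where $\mathbf u\perp\mathbf t$ and $\|\mathbf u\|=\sin\phi$. An auxiliary pair $(\mathbf u,\mathbf W)$ satisfies
$$\|\mathbf G\cos\phi+\mathbf W-\mathbf G_\phi\|_F\le\|\mathbf h\|\sin\phi.$$
The map $\sigma$ is 1-Lipschitz for the Frobenius norm, and $\phi\le\frac\pi2\sin\phi$. So Lemma 4 gives (9).

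For (10), apply Lemma 3 to the adjoint map, which annihilates every feasible $\mathbf M$. An auxiliary pair $(\mathbf M,0)$ satisfies $\langle\mathbf G',\mathbf M\rangle\ge\|\mathbf h\|\|\mathbf M\|_F$. Feasibility also requires $\langle\mathbf G,\mathbf M\rangle=\|\mathbf t\|$. For such a pair, von Neumann's trace inequality gives
$$\|\mathbf t\|\cos\psi+\|\mathbf h\|\|\mathbf M\|_F\sin\psi\le\langle\mathbf G_\psi,\mathbf M\rangle\le\langle\sigma(\mathbf G_\psi),\sigma(\mathbf M)\rangle,$$
and Lemma 4 gives (10).

**Step 2: rough bounds.** From $\|\mathbf t\|=\langle\mathbf G,\widehat{\mathbf M}\rangle$ and (6),

$$\|\mathbf t\|/g_1\le\|\mathbf m\|_1\le\|\mathbf t\|\cos\phi/x,\qquad\sum_i[d_i-x]_+\le V.\tag{11}$$

Put $D=g_1-x$. Then $D\ge g_1(1-\cos\phi)$, so w.h.p. $\sin^2\phi\le3D/L$. By (9), the arithmetic-geometric mean inequality, and $(\log p)^2/L=o(\ell)$,

$$\sum_{i\le k}|d_i-g_i|\le\tfrac12kD+3V+k\ell\qquad(k\le p).\tag{12}$$

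By (11), the left side is at least $k(g_k-x)-V$. Therefore $D\le2(g_1-g_k)+8V/k+2\ell$.

Take $k=k_0:=\lceil\max\{p^{c/4},\nu^{3/5}\}\rceil$. Condition (8) gives $k_0\lesssim p^{-3c/4}\min\{N,p\}$. By (5),
$$D\lesssim\ell k_0^{2/3}\lesssim Lp^{-c/2},$$
which proves (a).

If $r\ge2k$, then $\sum_{i\le2k}|d_i-g_i|\ge k(x-g_k)$, and (12) gives $g_1-g_k\le2D+3V/k+2\ell$. This contradicts (5) when $k$ is a sufficiently large constant multiple of $k_0$. Hence $r\lesssim k_0$ w.h.p., and
$$\epsilon:=3\sqrt{2r/N}\,\log p\lesssim p^{-3c/8}\log p.$$

**Step 3: the singular values.** Put $\beta=\sqrt N\sin\phi$, $\kappa=\beta/\|\mathbf m\|$ and $\tilde{\mathbf g}=\mathbf d+\kappa\mathbf m$. Use (9) with $k=2r$, (10) with $\psi=\phi$, and $\|\mathbf m\|_1\le\sqrt r\|\mathbf m\|$. They give
$$\|(\mathbf g-\mathbf d)_{[2r]}\|\le(1+\epsilon)\beta,\qquad\langle\mathbf g-\mathbf d,\mathbf m\rangle\ge(1-\epsilon)\beta\|\mathbf m\|.$$
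By Lemma 5(a),

$$\mathcal R:=\|(\mathbf g-\tilde{\mathbf g})_{[2r]}\|\le\sqrt{5\epsilon}\,\beta.\tag{13}$$

To find $\kappa$, define $\psi_0\in(0,\pi/2)$ by $\tan\psi_0=(1-\epsilon)\sqrt N\|\mathbf m\|/\|\mathbf t\|$. Using (10) at $\psi_0$ and then (9), we obtain

$$\frac{\|\mathbf t\|}{\cos\psi_0}\le\langle\mathbf g,\mathbf m\rangle\le\|\mathbf t\|\cos\phi+(1+\epsilon)\sqrt N\|\mathbf m\|\sin\phi.$$

Rearranging gives $1-\cos(\phi-\psi_0)\le3\epsilon\phi\psi_0$. Thus $(\phi-\psi_0)^2\le9\epsilon\phi\psi_0$, and $\phi\sim\psi_0$. Since $\phi\to0$, it follows that $\kappa\sim N/\|\mathbf t\|$. Also $\|\mathbf m\|_1\sim\|\mathbf t\|/L$ by (11). Consequently,

$$U:=\sum_{i\le r}(\tilde g_i-x)=(\kappa+x/\tau)\|\mathbf m\|_1\sim V.$$

**Step 4: the rank.** We first check that $\sqrt r\,\mathcal R=o(V)$. If $\nu^{3/5}<p^{c/4}$, then $r\epsilon\to0$, and the claim follows from (13) and $\beta\le U$.

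Otherwise $\ell k_0^{5/3}\asymp V$. For $i\le r$ we have $\kappa m_i\le\tilde g_i-x\le D+|\tilde g_i-g_i|$. Thus $\beta\le\sqrt rD+\mathcal R$, and (13) gives $\beta\le2\sqrt rD$. Hence $\sqrt r\,\mathcal R\lesssim\sqrt\epsilon\,rD\lesssim\sqrt\epsilon\,V$.

Lemma 5(b) now shows that, for fixed $\varepsilon\in(0,1)$, w.h.p.

$$S_{r+1-\lceil\varepsilon r\rceil}(\mathbf g)\le(1+\varepsilon)V,\qquad S_{r+\lceil\varepsilon r\rceil}(\mathbf g)\ge(1-\varepsilon)V.\tag{14}$$

Suppose $\nu\to\nu_0$. The first inequality with $\varepsilon=1/2$, together with Lemma 2(a), shows that $r$ is tight. When $r\le1/\varepsilon$, the two indices in (14) are $r$ and $r+1$. The formula in (b) can then fail only if $|S_k(\mathbf g)-V|\le\varepsilon V$ for some $k\in\{r,r+1\}$ with $k\ge2$. By tightness and the absence of atoms, the upper limit of the failure probability vanishes as $\varepsilon\downarrow0$. This proves (b).

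If $\nu\to\infty$, the second inequality in (14) and Lemma 2(a) force $r\to\infty$. If $\nu\ge p^c$, apply (5) at $k=\lceil(1\pm\varepsilon)c_*\nu^{3/5}\rceil$. Compare with (14) using monotonicity of $S_k$, and let $\varepsilon\downarrow0$. This proves (c). □

## 4 Statistical Properties

### 4.1 Multicategory Machines

For the classifier (2), put

$$\nu=\frac1\ell\left(\frac NL+\frac{\sqrt{(K-1)N}}\tau\right).$$

Condition (8) holds, for example, whenever $\tau\gtrsim1$ and $p^{1/4}\le N\le p^{2-\delta}$ for a fixed $\delta>0$.

**Theorem 2 (Rank law).** *Assume (8) and $N\max_k\|\mathbf C_k\|_*^2=o(p)$. Then w.h.p. $\hat{\mathbf f}(\mathbf X_i)=(K-1)\mathbf w_{y_i}$ for every $i$. Moreover:*

*(a) If $\nu\to\nu_0\in[0,\infty)$, the ranks of $\widehat{\mathbf M}_1,\dots,\widehat{\mathbf M}_{K-1}$ converge jointly in law to independent copies of $R(\nu_0)$.*

*(b) If $\nu\to\infty$, every rank diverges. If $\nu\ge p^c$, then $\operatorname{rank}\widehat{\mathbf M}_j\sim c_*\nu^{3/5}$ for every $j$.*

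The assumption on the centers makes them undetectable when their orientation is unknown. It covers fixed centers when $N=o(p)$, and pure noise at every sample size allowed by (8). The first assertion is an analogue of the interpolation property of vector SVMs [2, 22].

By (a), the probability that all decision matrices have rank one tends to $\Pr(\mathfrak a_1-\mathfrak a_2>\nu_0)^{K-1}$. For $p=q$ and $\tau\gg\sqrt{p/N}$ we have $\nu\sim N/(2p)^{1/3}$. This gives the constant $2^{-1/5}c_*=0.811\ldots$ in the introduction.

In this regime, (2) describes the soft-margin machine for almost every value of $\lambda$ that gives a nonzero classifier. Let $\lambda_*=L/(\tau\sqrt{(K-1)N})$.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $\varepsilon\in(0,1)$. W.h.p. the untruncated machine equals $\widehat{\mathbf M}$ if $\lambda\le(1-\varepsilon)\lambda_*$, and equals zero if $\lambda\ge(1+\varepsilon)\lambda_*$. For $s<0$, the same holds for the output of the exact difference-of-convex (DC) iteration [17, (10)] started at zero.*

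Thus a positive rank substantially below the value in Theorem 2(b) requires $\lambda/\lambda_*\to1$.

### 4.2 Binary Machines with a Detectable Signal

Let $K=2$ and $\mathbf C_1=-\mathbf C_2=\mathbf C$, where $r_0=\operatorname{rank}\mathbf C$ and $\Delta=\|\mathbf C\|_F>0$ are fixed. Let $N_S$ be the number of support matrices, that is, of active constraints in (2).

Put $I_j(v)=E[v+\zeta]_+^j$ for $j=1,2$. The ratio $I_1/\Phi$ increases strictly from $0$ to $\infty$, so there is a unique $\eta$ with $\Delta I_1(\eta)=\Phi(\eta)$.

**Theorem 3 (Rank and support matrices).** *Suppose $p\ll N\ll pq$ and $\tau\gg\sqrt{p/N}$. Then*

$$\Big\|\widehat{\mathbf M}-\frac{\mathbf C}{\Delta(\eta+\Delta)}\Big\|_F\to0,\qquad\frac{N_S}N\to\Phi(\eta),\qquad\operatorname{rank}\widehat{\mathbf M}\sim c_*\Big(\frac{N_S}{L\ell}\Big)^{3/5}.$$

The condition on $\tau$ includes every fixed $\tau>0$. The test error tends to the Bayes error $\Phi(-\Delta)$, and the solution approaches a matrix of rank $r_0$. Nevertheless, its own rank is much larger than $p^{2/5}$. The consistency argument follows [24, 25]; the main new assertion is the rank formula.

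The law cannot extend unchanged across $N\asymp p$.

**Proposition 1.** *Let $r_0=1$ and $\tau\ge1$. There are $c_1,c_2>0$, depending only on the bound for $q/p$, such that $\operatorname{rank}\widehat{\mathbf M}=1$ w.h.p. whenever $c_2p/\Delta^2\le N\le c_1p$.*

For a fixed, sufficiently strong rank-one signal and $\tau=p$, increasing $N$ therefore makes the rank rise polynomially from one, return to one, and rise again.

## 5 Concluding Remarks

The rank of a hard-margin support matrix machine is governed by the edge of the noise spectrum. In the regimes of Theorems 2 and 3, increasing $\tau$ beyond the order $\sqrt{p/N}$ has no first-order effect on it.

Our proofs use Gaussian noise essentially. They do not cover detectable signals with $K\ge3$, or the whole transition at $N\asymp p$. Theorem 3 concerns small $\lambda$ and does not exclude rank recovery under stronger regularization.

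## A Appendix: Proofs of Technical Results

### A.1 Proof of Theorem 2: Reduction to interpolation

**Removing the centers.** All assertions are invariant under $\mathbf X_i\mapsto\mathbf O_1\mathbf X_i\mathbf O_2^\top$ for orthogonal $\mathbf O_1,\mathbf O_2$. Take these matrices independent and Haar distributed. As in [14], the likelihood ratio of the rotated data to pure noise has second moment

$$E\exp\Big(\sum_i\langle\mathbf C_{y_i},\mathbf O_1\mathbf C_{y_i}\mathbf O_2^\top\rangle\Big).$$

Expand each center by its SVD, and put $H=\sum_i\|\mathbf C_{y_i}\|_*^2=o(p)$. Jensen's inequality bounds the expectation by $E\exp(H\theta\theta')$. Here $\theta,\theta'$ are coordinates of independent uniform unit vectors in $\mathbb R^p$ and $\mathbb R^q$. Their odd moments vanish, and their even moments are at most those of $\zeta/\sqrt p$ and $\zeta/\sqrt q$. So the second moment is at most $(1-H^2/pq)^{-1/2}\to1$. The total variation distance tends to zero, and we may assume that all centers vanish.

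**Decoupling the coordinates.** Let $\mathbf t_j=((K-1)w_{y_i,j})_{i\le N}$. Since the classes are balanced, these vectors are orthogonal with squared norm $(K-1)N$. Solve (7) for each $\mathbf t_j$, and let $\hat{\boldsymbol\alpha}^{(j)}$ be its multiplier. The resulting classifier satisfies every constraint of (2) with equality.

Consider an orthogonal mixing of the observations that fixes $\mathbf t_j$. It preserves their law and rotates $\hat{\boldsymbol\alpha}^{(j)}$ accordingly. Hence the component of $\boldsymbol\alpha^{(j)}$ in $\mathbf t_j^\perp$ is spherically symmetric. W.h.p. its entries are bounded in absolute value by $N^{-1/2}\sin\phi_j\log p$. Theorem 1(a) then gives, uniformly in $i$,

$$(\hat\alpha^{(j)}_i)_{j<K}=\frac{\mathbf w_{y_i}+o(1)}{N\lambda_*}=-\sum_{k\ne y_i}\Lambda_{ik}\mathbf w_k,\qquad N\lambda_*\Lambda_{ik}\to1.\tag{15}$$

Here we used that the vectors $-\mathbf w_k$, $k\ne y_i$, form a basis with sum $\mathbf w_{y_i}$. The $\Lambda_{ik}$ are positive w.h.p., so they certify that this classifier solves (2). The matrices $\mathcal E^*\mathbf t_j/\|\mathbf t_j\|$ are independent, and Theorem 1(b,c) completes the proof. □

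### A.2 Proof of Corollary 1: The soft-margin machine

Again we may assume that the centers vanish. At $\mathbf f=0$, the untruncated loss of observation $i$ has gradient $-\mathbf w_{y_i}$. Hence zero is optimal exactly when $\|\mathcal E^*\mathbf t_j\|_2\le(K-1)N\lambda\tau$ for all $j$. This holds w.h.p. for $\lambda\ge(1+\varepsilon)\lambda_*$.

At $\mathbf f=(K-1)\mathbf w_{y_i}$, the negative subgradients of the loss are

$$-\sum_{k\ne y_i}(\gamma b_0+(1-\gamma)b_k)\mathbf w_k,\qquad b_0,b_k\in[0,1].$$

For $\lambda\le(1-\varepsilon)\lambda_*$, take $b_0=\lambda/\lambda_*$. By (15), the equations $\gamma b_0+(1-\gamma)b_k=N\lambda\Lambda_{ik}$ have solutions $b_k=(1+o(1))b_0\in[0,1]$. Thus $\widehat{\mathbf M}$ is optimal.

For $s<0$, the concave part of the DC decomposition vanishes near zero and near $\widehat{\mathbf M}$. The first DC iterate is therefore the untruncated solution, and all later iterates equal it. □

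### A.3 Proof of Theorem 3: Detectable signals

Multiplying by the labels and using symmetry of the noise, write the constraints as $\langle\mathbf Z_i,\mathbf M\rangle\ge1$ with $\mathbf Z_i=\mathbf C+\mathbf E_i$. Use the notation of Subsection 3.1. Now $\boldsymbol\alpha\ge0$, and we put $a=\sum_i\alpha_i/\sqrt N\in(0,1]$. Complementary slackness and (6) give

$$x\|\mathbf m\|_1\le\langle\mathbf d,\mathbf m\rangle=a\sqrt N,\qquad\sum_i[d_i-x]_+\le\sqrt N/\tau.\tag{16}$$

Gaussian integration by parts gives $I_2(v)=vI_1(v)+\Phi(v)$. Define

$$\mu=\frac{I_1(\eta)}{I_2(\eta)}=\frac1{\eta+\Delta},\qquad a_*=\mu\sqrt{I_2(\eta)},\qquad b(a)=\min_{|v-\eta|\le1}\big(\sqrt{I_2(v)}-va\big).$$

The derivative of $\sqrt{I_2}$ is $I_1/\sqrt{I_2}$. It is strictly increasing because $I_1^2<\Phi I_2$, and it equals $a_*$ at $\eta$. Hence $b$ is continuous and $b(a_*)=\Phi(\eta)/\sqrt{I_2(\eta)}$.

**Step 1: uniform estimates.** Put $n=\lfloor p/3\rfloor$ and $\rho=p^{1/100}$. Let $\mathbf G'$ and $\mathbf h\in\mathbb R^N$ be the auxiliary Gaussian variables. Define $\mathbf g(a)\in\mathbb R^n$ by
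$$g_i(a)=E\sigma_i(a\sqrt N\mathbf C+\mathbf G')\quad(i\le r_0),\qquad g_i(a)=\bar g_i\quad(i>r_0).$$
W.h.p., uniformly over $a\in[0,1]$ and $|v-\eta|\le1$,

$$\|\sigma(a\sqrt N\mathbf C+\mathbf G')_{[n]}-\mathbf g(a)\|\le\rho,\qquad\big|\|[\mathbf h+v\mathbf 1]_+\|-\sqrt{NI_2(v)}\big|\le\rho.\tag{17}$$

For the second bound and the first $r_0$ singular values, this follows from Gaussian concentration on a grid of mesh $1/N$. For $i>r_0$, the $i$th singular value lies between $\sigma_{i+r_0}(\mathbf G')$ and $\sigma_{i-r_0}(\mathbf G')$. By Lemma 2(b), the sum of these squared errors is $O(p^{2\delta})$ for any fixed $\delta>0$.

Every unit vector $\boldsymbol\alpha'\ge0$ with sum $a'\sqrt N$ satisfies
$$\langle\mathbf h,\boldsymbol\alpha'\rangle\le\|[\mathbf h+v\mathbf 1]_+\|-va'\sqrt N,$$
with equality when $\boldsymbol\alpha'\propto[\mathbf h+v\mathbf 1]_+$. Thus $\langle\mathbf h,\boldsymbol\alpha'\rangle\le\sqrt Nb(a')+\rho$.

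Conversely, let $\mathcal I$ be a sufficiently small fixed closed neighborhood of $a_*$. By the law of large numbers at $v=\eta\pm1$ and continuity in $v$, w.h.p. every $a'\in\mathcal I$ is attained by some $\boldsymbol\alpha'\propto[\mathbf h+v\mathbf 1]_+$ with $|v-\eta|\le1$. This vector satisfies $\langle\mathbf h,\boldsymbol\alpha'\rangle\ge\sqrt Nb(a')-\rho$.

Apply Lemma 3 to $\mathcal E^*$. An auxiliary pair with $\|\boldsymbol\alpha'\|=1$ satisfies $\|\mathbf W-\mathbf G'\|_F\le\langle\mathbf h,\boldsymbol\alpha'\rangle$. With (17), this gives w.h.p.

$$\|\mathbf d_{[n]}-\mathbf g(a)\|\le\sqrt Nb(a)+2\rho.\tag{18}$$

The same application shows that, for every unit $\mathbf u$, the matrix $\mathcal E^*\mathbf u$ is within Frobenius distance $2\sqrt N$ of the spectral norm ball of radius $L+\rho$. Therefore w.h.p.

$$\|\mathcal E(\mathbf M)\|\le(L+\rho)\|\mathbf M\|_*+2\sqrt N\|\mathbf M\|_F\quad\text{for all }\mathbf M.\tag{19}$$

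The only condition on $N$ needed for (19) is $N\to\infty$.

Next apply Lemma 3 to $\mathcal E$, using pairs $(\mathbf M,\mathbf v)$ with $\mathbf v\ge(1-\langle\mathbf C,\mathbf M\rangle)\mathbf 1$. After changing the sign of $\mathbf h$, an auxiliary pair satisfies

$$\big\|[(1-\langle\mathbf C,\mathbf M\rangle)\mathbf 1+\|\mathbf M\|_F\mathbf h]_+\big\|\le\langle\mathbf G',\mathbf M\rangle.\tag{20}$$

Test the left side against the vectors $\boldsymbol\alpha'$ constructed above. This gives
$$a'\sqrt N+(\sqrt Nb(a')-\rho)\|\mathbf M\|_F\le\langle a'\sqrt N\mathbf C+\mathbf G',\mathbf M\rangle.$$
By von Neumann's inequality and (17), w.h.p. the following holds provided $r\le n$:

$$\langle\mathbf g(a'),\mathbf m_{[n]}\rangle\ge a'\sqrt N+(\sqrt Nb(a')-2\rho)\|\mathbf m\|\quad\text{for all }a'\in\mathcal I.\tag{21}$$

Finally, put $Q(\mathbf M)=E[1-\langle\mathbf C,\mathbf M\rangle+\|\mathbf M\|_F\zeta]_+^2$. The empirical law of $\mathbf h$ converges to the standard normal law in quadratic Wasserstein distance. So (20) also yields

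$$\sqrt{Q(\widehat{\mathbf M})}\le(L+\rho)\|\mathbf m\|_1/\sqrt N+o(1)\|\mathbf m\|.\tag{22}$$

**Step 2: first-order behavior.** By (16) and (18),

$$\sum_{r_0<i\le n}|\bar g_i-\min\{d_i,x\}|\lesssim\sqrt{pN}+\sqrt N/\tau=o(p^{3/2}).$$

For each fixed $\varepsilon>0$, a positive fraction of the $\bar g_i$ exceed $(1-\varepsilon)L$. Their consecutive gaps are $\gtrsim p^{-1/2}$. These two facts imply, respectively, that $x\ge(1-o(1))L$ and $r=o(p)$.

Let $z_i=\langle\mathbf Z_i,\mathbf C\rangle/\Delta$, which has law $\mathcal N(\Delta,1)$, and let $t_i=[1-\mu z_i]_+$. The definition of $\eta$ gives
$$Et_iz_i=0,\qquad Et_i=Et_i^2=a_*^2,\qquad\Pr(t_i>0)=\Phi(\eta).$$
The component of $\sum_it_i\mathbf Z_i/\|\mathbf t\|$ along $\mathbf C$ is therefore bounded in probability. Its component orthogonal to $\mathbf C$ is standard Gaussian on that hyperplane. Hence its spectral norm is $(1+o(1))L$. Pairing it with the feasible matrix $\widehat{\mathbf M}$ gives

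$$\|\mathbf m\|_1\ge(a_*-o(1))\sqrt N/L.$$

With (16), this shows $x\lesssim L$ and $a\ge a_*-o(1)$. Moreover $d_1(d_1-x)=xd_1m_1/\tau\le x\sqrt N/\tau=o(N)$, so $d_1=o(\sqrt N)$. It follows that

$$a\sqrt N=\langle\mathbf 1-\mu\mathbf z,\boldsymbol\alpha\rangle+\mu\langle\mathbf A,\mathbf C\rangle/\Delta\le\langle\mathbf t,\boldsymbol\alpha\rangle+o(\sqrt N)\le(a_*+o(1))\sqrt N.$$

Combining these bounds,

$$a\to a_*,\qquad x\sim L,\qquad\|\mathbf m\|_1\sim a_*\sqrt N/L,\qquad\big\|\boldsymbol\alpha-\mathbf t/\|\mathbf t\|\big\|\to0.\tag{23}$$

Now $Q(\mathbf M)\ge Q_0(\|\mathbf M\|_F)$, where $Q_0(v)=E[1+v(\zeta-\Delta)]_+^2$. On $[0,\infty)$, the function $Q_0$ is strictly convex, is at least $v^2I_2(-\Delta)$, and attains its minimum $a_*^2$ at $\mu$. Thus (22) and (23) force $\|\mathbf m\|\to\mu$. Since $Q$ is strictly decreasing in $\langle\mathbf C,\mathbf M\rangle$ for fixed $\|\mathbf M\|_F>0$, they also force $\langle\mathbf C,\widehat{\mathbf M}\rangle\to\mu\Delta$. Hence $\mathbf M'=\widehat{\mathbf M}-\mu\mathbf C/\Delta$ tends to zero in Frobenius norm.

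**Step 3: the support matrices.** Every $i$ with $\alpha_i>0$ is active, so (23) gives $N_S\ge(\Phi(\eta)-o(1))N$.

Let $e_i=\langle\mathbf Z_i,\mathbf M'\rangle$. Feasibility gives $e_i\ge1-\mu z_i$, and therefore $\langle\mathbf e,\mathbf t\rangle\ge\|\mathbf t\|^2$. By (19) and (23), $\|\mathbf e\|\le(a_*+o(1))\sqrt N$. Hence $\|\mathbf e-\mathbf t\|^2\le\|\mathbf e\|^2-\|\mathbf t\|^2=o(N)$, that is,

$$\sum_i\big(\langle\mathbf Z_i,\widehat{\mathbf M}\rangle-\max\{1,\mu z_i\}\big)^2=o(N).$$

Since $z_i$ has a density, this gives $N_S\le(\Phi(\eta)+o(1))N$.

**Step 4: the rank.** W.h.p. $a\in\mathcal I$ and $2r\le n$. Put $\kappa=\sqrt Nb(a)/\|\mathbf m\|$ and $\tilde{\mathbf g}=\mathbf d+\kappa\mathbf m$. Combining (16), (18), (21) at $a'=a$, and Lemma 5(a) gives

$$\mathcal R^2:=\|\mathbf g(a)-\tilde{\mathbf g}_{[n]}\|^2\lesssim\rho\sqrt N.$$

We have $\sum_{i\le r_0}m_i=O(1)$ and $\|\mathbf m\|_1\to\infty$, so $r'=r-r_0>0$. Also $x/\tau=o(\kappa)$. Therefore

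$$\sum_{r_0<i\le r}(\tilde g_i-x)=(\kappa+x/\tau)\sum_{i>r_0}m_i\sim\frac{b(a_*)a_*}\mu\,\frac NL=\frac{\Phi(\eta)N}L=:V.$$

Put $k_0=(V/\ell)^{3/5}$. Then
$$k_0\mathcal R^2/V^2\lesssim N^{-9/10}p^{81/100}\to0.$$

Delete the first $r_0$ coordinates and apply Lemma 5(b). For fixed $\varepsilon$, its error term is $o(V)\sqrt{r'/k_0}$. The remaining comparison sequence $(\bar g_{r_0+i})_i$ has $S_k\sim\ell(k/c_*)^{5/3}$ for $1\ll k\ll p$.

The first inequality of Lemma 5(b), with $\varepsilon=1/2$, gives $(r'/k_0)^{5/3}\lesssim1+o(1)\sqrt{r'/k_0}$. So $r'\lesssim k_0$, and the error term is $o(V)$. Using both inequalities and letting $\varepsilon\downarrow0$ gives $r'\sim c_*k_0$. Step 3 completes the proof. □

### A.4 Proof of Proposition 1: Return to rank one

We keep the notation $\boldsymbol\alpha,a,x,\mathbf d,\mathbf m$ of A.3, for which (16) still holds. Put $B=\sqrt N\Delta$ and $\mathbf C=\Delta\mathbf u\mathbf v^\top$ with unit vectors $\mathbf u,\mathbf v$. For small $c_1$, (19) gives w.h.p. $\|\mathcal E^*\boldsymbol\alpha'\|_2\le2L$ for all unit $\boldsymbol\alpha'$. Summing the constraints then gives $\sqrt N\le(B+2L)\|\mathbf m\|_1$. By (16),

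$$d_1\le x+\sqrt N\le a(B+2L)+\sqrt N.$$

W.h.p. the vector $(\mathbf u^\top\mathbf E_i\mathbf v)_i$ has norm at most $2\sqrt N$. The projections of the $\mathbf E_i\mathbf v$ onto $\mathbf u^\perp$ form a standard Gaussian $(p-1)\times N$ matrix, whose least singular value is w.h.p. at least $\sqrt p/2$. Hence

$$d_1\ge\|\mathbf A\mathbf v\|\ge\sqrt{a^2B^2+p/4}-2\sqrt N.$$

Suppose $r\ge2$. Weyl's inequality gives $x<d_2\le2L$, and thus $aB\le d_1+2L\le5L$. The last two displays imply

$$\frac p{44L}\le\sqrt{a^2B^2+p/4}-aB\le\frac{10L^2}B+3\sqrt N.$$

Since $B^2\ge c_2p$ and $N\le c_1p$, this is false when $c_1$ is small and $c_2$ is large. □
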